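# Online Learning of Adaptive Navigation Policies with Polylogarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether an electric vehicle reaches its destination is not determined by a sum of expected edge costs, and a driver may change route as the battery drains. We study Thompson Sampling for such problems. Energy consumption is Gaussian with unknown means, the vehicle may react to everything it observes, and the utility of a trip is any function of these observations with values in $[0,1]$. We prove that the Bayesian regret of $T$ trips is $O(D\log^4T)$, where $D=\sum_e(1+\sigma_e/\varsigma_e)$ and $\sigma_e,\varsigma_e$ are the noise and prior standard deviations of road segment $e$. The bound holds for every network, utility and policy class, with no gap, margin or monotonicity assumption. It follows from a bound on each individual trip, and it extends to correlated priors, approximate planners and fleets. Lower bounds show that it is optimal in the worst case up to logarithmic factors.

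## 1 Introduction

The driver of an electric vehicle cares first about arriving before the battery is empty. The charge is capped, recuperated energy can be lost, and a driver who has used more energy than expected may turn towards a charging station. Battery constraints and rerouting have been studied in offline route planning [2, 3], where the cost model is given.

Åkerblom, Chen and Haghir Chehreghani [1] proposed to learn the consumption while driving, using a prior on each road segment and Thompson Sampling [4]. They minimize the expected energy of a route fixed in advance. For $K$ vehicles, $T$ rounds and edge set $\mathcal E$, they bound the Bayesian regret by $\tilde O(|\mathcal E|K+|\mathcal E|\sqrt{KT})$. They name non-linear rewards and rerouting during a trip as possible extensions. In their experiments the regret flattens quickly, which a square-root bound does not explain.

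We show that their statistical model already forces polylogarithmic regret, whatever bounded objective the vehicle pursues and however it adapts along the way.

### 1.1 Related Work

General analyses of posterior sampling give regret of order $\sqrt T$, both for bandits [5] and for reinforcement learning [6]. Goo and Hong [7] recently obtained the minimax leading term for tabular models with arbitrary priors. For adaptive optimization over independent random variables, Agarwal, Ghuge and Nagarajan [8] obtain regret of order $\sqrt{T\log T}$ under a monotonicity condition. The square root is unavoidable for worst-case instances or priors.

Logarithmic bounds for combinatorial semi-bandits [9, 10, 11] concern finite action sets and scale with inverse gaps. Lai [12] identified $\log^2T$ as the asymptotic Bayesian regret of multi-armed bandits with smooth priors. The closest work to ours is by Atsidakou et al. [13]. They prove finite-time logarithmic Bayesian bounds for BayesUCB by integrating over the gaps, and they leave Thompson Sampling open. That approach does not apply here, since policies that depend on a continuous battery level generally have no gap.

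Several of our tools are borrowed.

- The exchangeability of the truth and a posterior sample is from [5].
- Stopping a trip at poorly known edges follows Kearns and Singh [14]. Zhang et al. [15] use such clipping for batched learning, and our lower bound for fleets follows their idea that depth forces many batches.
- Our perturbation lemma is inspired by isolation lemmas [16] and Lindeberg's replacement method. It interleaves maxima and expectations as in [17].
- We also use Gaussian hypercontractivity [18].

### 1.2 Our Contributions

Our main result, Theorem 1, bounds the regret of the $t$-th trip by $O(D\log^3t/t)$. To our knowledge, it is the first polylogarithmic regret bound that holds uniformly over utilities and adaptive policy classes. It does not involve the number of routes, policies or battery levels.

The theorem allows an approximate planner, which matters because routing with recourse is computationally hard [3]. For a fleet of $K$ vehicles whose trips have at most $m$ edges, the additional regret is $O(Km\log T)$. Theorem 11 shows that both $D$ and $Km$ are necessary up to logarithmic factors.

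The main new tool is Lemma 3. It shows that perturbing the edge means yields only a second-order gain, even when the noise levels are chosen after seeing those means.

## 2 Energy Consumption and Trip Model

### 2.1 Setup of the Energy Consumption Model

The network has $d=|\mathcal E|$ edges with unknown means $\theta\in\mathbb R^d$. Each trip has its own independent draws
$$X_e\sim\mathcal N(\theta_e,\sigma_e^2),\qquad e\in\mathcal E,$$
with known $\sigma_e>0$. The energy used on $e$ may be any known function of $X_e$. The choices $X_e$, $\max\{0,X_e\}$ and $\exp(X_e)$ give Gaussian, rectified Gaussian and Log-Gaussian models, as in [1].

The prior has the form
$$\theta_e=\zeta_e+\varsigma_eZ_e,\qquad \varsigma_e>0,$$
where $Z$ is a standard Gaussian vector and $\zeta$ is an independent random vector with an **arbitrary** law. A deterministic $\zeta$ gives the prior of [1]. A random $\zeta$ can describe shared effects, such as an unknown vehicle mass. We write
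$$D:=\sum_{e\in\mathcal E}\Big(1+\frac{\sigma_e}{\varsigma_e}\Big).$$
The Gaussian parameters in the city experiments of [1] give $D=1.4\,d$.

### 2.2 Navigation Policies

A *policy* is a measurable randomized decision tree. It first draws an independent seed, which may encode an origin, a destination and an initial charge. It then repeatedly *enters* a new edge $e$ and observes $X_e$, choosing each edge from what it has seen. It stops after at most $m$ edges, where $1\le m\le d$. Its *utility* $R\in[0,1]$ is a function of its *record*, which consists of the seed, the entered edges and their observations.

Let $\Pi$ be any nonempty class of policies. We write $\mathbb P_z,\mathbb E_z$ for a single trip with means $z$, and define
$$f(z,\pi):=\mathbb E_z[R],\qquad F(z):=\sup_{\pi\in\Pi}f(z,\pi).$$

For example, let the charge evolve as $b\leftarrow\min\{b_{\max},b-X_e\}$, with the vehicle stranded when $b<0$. The class $\Pi$ may contain all rules for rerouting and recharging. The utility may be the indicator of arrival, or the fraction of charge that remains. Pandora's box, prophet inequalities and stochastic knapsack also fit the definition when their variables are Gaussian and their payoffs are bounded.

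## 3 Multi-Agent Learning and Exploration

### 3.1 Thompson Sampling

A *planner* is a measurable map $a\mapsto\pi_a\in\Pi$ on $\mathbb R^d$. Its average error is
$$\epsilon:=\mathbb E[F(\theta)-f(\theta,\pi_\theta)].$$
The history $H_t$ contains the policies and records of all rounds before $t$.

> **Algorithm 1** (Thompson Sampling for a fleet). In each round $t=1,\dots,T$:
>
> 1. Each of the $K$ vehicles independently draws $\tilde\theta$ from the posterior of $\theta$ given $H_t$.
> 2. It makes one trip with the policy $\pi_{\tilde\theta}$.
> 3. All records are shared.

The regret of one vehicle in round $t$ is $r_t:=\mathbb E[F(\theta)-f(\theta,\pi_{\tilde\theta})]$. The fleet has $\mathrm{BayesRegret}(T):=K\sum_{t\le T}r_t$. Throughout, $C$ and $c$ denote positive universal constants that may change between occurrences.

**Theorem 1.** *For every instance of Section 2, every planner and all $K,t\ge1$, Algorithm 1 satisfies*
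$$r_t\le\frac43\epsilon+C\beta_t,\qquad\text{where}\quad\beta_t:=\frac mt+\frac{D\log^3(2Kt)}{Kt}.$$
*Consequently,*
$$\mathrm{BayesRegret}(T)\le\frac43\epsilon KT+C\big(Km+D\log^3(2KT)\big)\log(2T).$$
*For one vehicle and an exact planner, this is $O(D\log^4(2T))$.*

### 3.2 Regret analysis

To first order, the regret is the correlation between the estimation error and the gradient of the planned value. We show that a large correlation would let us raise the optimal value substantially by adding a little noise to $\theta$. The smooth prior rules this out. The difficulty is that the noise levels come from the algorithm, so they depend on $\theta$.

Products and quotients of vectors are taken coordinatewise. For $x\in[0,\infty)^d$, call $\ell:\mathbb R^d\to\mathbb R$ *$x$-regular* if, as a function of each single variable $z_e$,

- it is $(x_e/\sigma_e)$-Lipschitz, and
- it becomes convex after adding $x_ez_e^2/(2\sigma_e^2)$.

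Translations, averages and finite-valued suprema preserve these properties.

The first lemma replaces the value of a policy by a regular minorant. Fix any policy $\pi$ and any $a\in\mathbb R^d$. Let $I_e$ indicate that $e$ is entered, and put
$$\xi_e=\frac{X_e-a_e}{\sigma_e},\qquad p_e=\mathbb E_a[I_e],\qquad y_e=\mathbb E_a[R\,\xi_eI_e].$$
With $v=(z-a)/\sigma$, define
$$\ell(z):=f(a,\pi)+\sum_eq_e(v_e),\qquad q_e(w):=\frac{y_ew-4p_ew^2}{1+w^2}.$$

**Lemma 2.** *We have $|y_e|\le p_e/2$. For all $z,b\in\mathbb R^d$:*

*(i)* $\big|f(z,\pi)-f(a,\pi)-\sum_ey_ev_e\big|\le\frac12\sum_ep_ev_e^2$;

*(ii)* $\ell(z)\le f(z,\pi)$, *and $\ell$ is $10p$-regular;*

*(iii)* $\ell(z+\sigma b)\ge f(z,\pi)+\sum_ey_eb_e-11\sum_ep_e(v_e^2+b_e^2)$.

*Proof.* The indicator $I_e$ does not depend on $X_e$, so $|y_e|\le p_e\mathbb E_a[\xi_e^+]\le p_e/2$. The likelihood ratio of the record under $\mathbb P_z$ with respect to $\mathbb P_a$ is
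$$L=\exp\Big(\sum_eI_e(v_e\xi_e-v_e^2/2)\Big).\tag{3.1}$$

(i) We have $f(z,\pi)-f(a,\pi)=\mathbb E_a[R\log L]+\mathbb E_a[R(L-1-\log L)]$. The first term is $\sum_ey_ev_e$ minus a number in $[0,\frac12\sum_ep_ev_e^2]$. The second lies between $0$ and $\mathbb E_a[L-1-\log L]=\frac12\sum_ep_ev_e^2$.

(ii) Let $B=\{e:|v_e|>1\}$, and let $A$ be the event that an edge of $B$ is entered. Put
$$M=\sum_{e\notin B}I_ev_e\xi_e,\qquad Q=\sum_{e\notin B}I_ev_e^2.$$
In the order of the trip, $M$ is a sum of martingale differences, so $\mathbb E_aM^2=\mathbb E_aQ$. Using $L\ge1+\log L$ and $\mathbf 1_A|M|\le(\mathbf 1_A+M^2)/2$, we get
$$f(z,\pi)\ge\mathbb E_a\big[R\mathbf 1_{A^c}(1+M-Q/2)\big]\ge f(a,\pi)+\sum_{e\notin B}(y_ev_e-p_ev_e^2)-\frac32\sum_{e\in B}p_e.$$
Note that
$$q_e(w)=y_ew-\frac{y_ew+4p_e}{1+w^2}\,w^2.\tag{3.2}$$
For $|w|\le1$ this is at most $y_ew-p_ew^2$. For $|w|>1$ the definition gives $q_e(w)\le p_e/4-2p_e$. Hence $\ell(z)\le f(z,\pi)$.

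The first two derivatives of $w/(1+w^2)$ and $w^2/(1+w^2)$ are bounded by $2$ in absolute value. Thus $|q_e'|,|q_e''|\le10p_e$, which gives regularity.

(iii) By (3.2), $q_e(w)\ge y_ew-5p_ew^2$ for all $w$. Take $w=v_e+b_e$, sum over $e$ and apply (i). ∎

By (i), the functions $f(\cdot,\pi)$ are uniformly Lipschitz, so $F$ is continuous. In the next lemma, $\delta$ may depend arbitrarily on $\theta$, and $\ell$ may depend on all the random variables.

**Lemma 3.** *Let $\mathcal D\subset(0,\infty)$ be finite and let $A,h>0$. Suppose that $\theta$ has the prior law, $\delta$ is a random element of $\mathcal D^d$, and $G$ is a standard Gaussian vector independent of $(\theta,\delta)$. If the random function $\ell\le F$ is $A\delta$-regular, then*
$$\mathbb E\,\ell\big(\theta+h\sigma G/\sqrt\delta\big)\le\mathbb EF(\theta)+\tfrac12A|\mathcal D|h^2D.$$

*Proof.* For fixed $\delta$, let $F^\delta$ be the supremum of all $A\delta$-regular functions below $F$. It is $A\delta$-regular, and $0\le F^\delta\le F$.

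Number the edges $1,\dots,d$ and let $\mathbf u_e$ be the coordinate vectors. For $0\le k\le d$, define
$$\Phi_k(z):=\max_{\delta\in\mathcal D^d}\mathbb E_G\,F^\delta\Big(z+\sum_{e>k}\frac{h\sigma_eG_e}{\sqrt{\delta_e}}\mathbf u_e\Big).$$
The left side of the claim is at most $\mathbb E\Phi_0(\theta)$, and $\Phi_d\le F$. We remove the perturbations one at a time.

For $\lambda\in\mathcal D$, let $\Phi_k^\lambda$ be the same maximum restricted to $\delta_k=\lambda$. Put $\tau=h\sigma_k/\sqrt\lambda$ and
$$\Delta^\lambda(z):=\mathbb E_{G_k}\Phi_k^\lambda(z+\tau G_k\mathbf u_k)-\Phi_k^\lambda(z).$$
Moving the maximum over the other coordinates of $\delta$ inside $\mathbb E_{G_k}$ gives
$$\Phi_{k-1}\le\max_\lambda(\Phi_k^\lambda+\Delta^\lambda)\le\Phi_k+\sum_\lambda(\Delta^\lambda)^+.$$

In the variable $z_k$, the function $\Phi_k^\lambda$ has both regularity properties with parameter $A\lambda$. The convexity property and Jensen's inequality give $\Delta^\lambda\ge-Ah^2/2$ everywhere.

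Now condition on $\zeta$ and on all coordinates of $\theta$ except the $k$-th. Then $\theta_k$ and $\theta_k+\tau G_k$ are Gaussian with the same mean. Coupling them by scaling, the Lipschitz property gives
$$\mathbb E\Delta^\lambda(\theta)\le\frac{A\lambda}{\sigma_k}\Big(\sqrt{\varsigma_k^2+\tau^2}-\varsigma_k\Big)\le\frac{Ah^2\sigma_k}{2\varsigma_k}.$$
Therefore $\mathbb E[\Delta^\lambda(\theta)^+]\le\frac12Ah^2(1+\sigma_k/\varsigma_k)$. Sum over $\lambda$ and $k$. ∎

We now fix a round $t$ and write $n=Kt$ and $\Lambda=\log n$.

**Assumption 1.** We have $t\ge2$ and $n\ge\max\{8,D\}$.

If this fails, the bound on $r_t$ in Theorem 1 follows from $r_t\le1$. Under the assumption, $\Lambda\ge2$ and $d\le n$.

We may generate in advance the successive observations of each edge. Let $N_{e,u}$ and $\hat\theta_{e,u}$ be the number and the average of those contained in $H_u$. Define
$$Y_u(z):=\max_{e:N_{e,u}\ge1}\frac{\sqrt{N_{e,u}}\,|z_e-\hat\theta_{e,u}|}{\sigma_e},\qquad\mathcal B_u:=\{z:Y_u(z)\le4\sqrt\Lambda\},$$
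where an empty maximum is $0$. All the variables $Y_u(\theta)$ with $u\le t$ are bounded by one maximum of at most $n^2$ absolute values of standard Gaussians. By a union bound and Cauchy–Schwarz, any such maximum $Y$ satisfies
$$\Pr\{Y>4\sqrt\Lambda\}\le2n^{-6},\qquad\mathbb E\big[Y^2\mathbf 1\{Y>4\sqrt\Lambda\}\big]\le3n^{-2}.\tag{3.3}$$

A real trip may differ greatly from the trip that the planner expects. To control this, give each edge the *toll*
$$c_{e,s}:=\min\{1,(64\Lambda)^2/N_{e,s}\}$$
in round $s$, with toll $1$ for unobserved edges. The *truncated policy* $\pi_a^s$ follows $\pi_a$ but refuses the first edge that would raise its total toll to $1$ or more. It then *aborts* with utility $0$. Truncation is used only in the analysis, and it can only lower the utility.

An edge is *attempted* if it is entered or refused. Let $x_e^s(a)$ be the probability under $\mathbb P_a$ that $\pi_a^s$ attempts $e$. For $u\ge s$, put $\bar x_{e,u}^s:=\mathbb E[x_e^s(\theta)\mid H_u]$.

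**Lemma 4.** *Let $s\le u\le t$ and $z,z'\in\mathcal B_u$. For every $a$ and every event $A$ determined by the record of $\pi_a^s$,*
$$\mathbb P_{z'}(A)\le2\mathbb P_z(A)+n^{-8}.$$

*Proof.* Put $v=(z-z')/\sigma$. Every entered edge has $v_e^2\le64\Lambda/N_{e,s}=c_{e,s}/(64\Lambda)$. So $\sum_eI_ev_e^2\le1/(64\Lambda)$ on every trip.

Apply (3.1) with base point $z'$. The exponential martingale bound gives
$$\mathbb P_{z'}\Big(\sum_eI_ev_e\xi_e<-\tfrac12\Big)\le\exp(-8\Lambda).$$
Outside this event, the likelihood ratio is at least $1/2$. ∎

**Lemma 5.** *There is an event $\Gamma$ with $\Pr\{\Gamma^c\}\le5n^{-3}$ on which the following holds. For every edge $e$, every $u\le t$, every set $J$ of rounds before $u$ and all choices $s(j)\le j$,*
$$1+K\sum_{j\in J}\bar x_{e,j}^{s(j)}\le4N_{e,u}+18\Lambda.$$

*Proof.* Given $(\theta,H_j)$, the vehicles of round $j$ enter $e$ independently, with a common probability $\lambda_{e,j}$. A Bernoulli variable $I$ with mean $\lambda$ has $\mathbb E\exp(-I)\le\exp(-\lambda/2)$. Hence $\exp(\frac K2\sum_{j<u}\lambda_{e,j}-N_{e,u})$ is a supermartingale in $u$.

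Let $\Gamma$ be the event that, for all $e$ and all $u\le t$,
$$K\sum_{j<u}\lambda_{e,j}\le2N_{e,u}+8\Lambda,\qquad\theta\in\mathcal B_u,\qquad\Pr\{\theta\notin\mathcal B_u\mid H_u\}\le n^{-2}.$$
By the maximal inequality, (3.3) and Markov's inequality, the three conditions fail with probabilities at most $n^{-3}$, $2n^{-6}$ and $2n^{-3}$.

Whenever $\pi_a^s$ attempts $e$, the policy $\pi_a$ enters it. On $\Gamma$, apply Lemma 4 with $z=\theta$ and $z'=a\in\mathcal B_j$, and average $a$ over the posterior given $H_j$. This gives $\bar x_{e,j}^{s(j)}\le2\lambda_{e,j}+2n^{-2}$. Sum over $J$. ∎

From now on, $s:=\lceil t/2\rceil$ and $U:=\{s,\dots,t-1\}$, so that $|U|\ge t/3$. The symbols $p_e,y_e,\ell_\theta$ denote the objects of Lemma 2 for the policy $\pi_\theta^s$ at the point $a=\theta$. They are functions of $(\theta,H_s)$, and $p_e\le x_e^s(\theta)$.

A *replica at round $u$* is a draw $(\zeta^\circ,\theta^\circ)$ from the posterior given $H_u$, conditionally independent of everything else given $H_u$. The vector $\theta^\circ$ has the prior law, and exchangeability gives
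$$r_u=\mathbb EF(\theta)-\mathbb Ef(\theta^\circ,\pi_\theta).\tag{3.4}$$

**Lemma 6.** *For a replica at any round $u\in[s,t]$, each of the following is at most $C\beta_t$:*
$$\mathbb E\,\mathbb P_\theta(\pi_\theta^s\text{ aborts}),\qquad\mathbb E\,\mathbb P_{\theta^\circ}(\pi_\theta^s\text{ aborts}),\qquad\mathbb E\sum_ep_e\frac{(\theta_e^\circ-\theta_e)^2}{\sigma_e^2}.$$

*Proof.* Draw one reference trip of $\pi_\theta$ under $\mathbb P_\theta$, using fresh randomness. Let $V_j$ be the minimum of $1$ and its total toll in round $j$. Let $k_j\in\{1,\dots,m,\infty\}$ be the position at which the tolls of round $j$ would abort it.

Tolls never increase. So $V_j$ is nonincreasing, while $k_j$ is nondecreasing and changes at most $m$ times. If $A_j$ is the set of edges attempted under the tolls of round $j$, then
$$V_{j+1}\le\mathbf 1\{k_{j+1}>k_j\}+\sum_{e\in A_j}c_{e,j+1}.$$
Indeed, if $k_{j+1}=k_j<\infty$, the sum is at least $1$. If $k_j=\infty$, it is the toll of the whole trip.

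Put $S_{e,j}=K\sum_{i\le j}\bar x_{e,i}^i$, which is determined by $H_j$. On $\Gamma$, Lemma 5 gives $c_{e,j+1}\le C\Lambda^2/(1+S_{e,j})$. Moreover,
$$\Pr\{e\in A_j\mid H_j\}=\bar x_{e,j}^j,\qquad\sum_{j<s}\frac{K\bar x_{e,j}^j}{1+S_{e,j}}\le\log(1+n).$$
Summing over $j<s$, and using $V_{j+1}\le1$ outside $\Gamma$, we obtain
$$s\,\mathbb EV_s\le1+m+s\Pr\{\Gamma^c\}+Cd\Lambda^3/K.$$
Thus $\mathbb EV_s\le C\beta_t$.

The first quantity in the lemma is at most $\mathbb EV_s$. By Lemma 4 and (3.3), the second is at most $2\mathbb EV_s+1/n$.

For the third, let $\nu=\sum_ep_ec_{e,s}$. Then $\nu\le1$ and $\mathbb E\nu\le\mathbb EV_s$. The sum inside the expectation is at most
$$\frac{(Y_u(\theta)+Y_u(\theta^\circ))^2}{(64\Lambda)^2}\,\nu.$$
The variables $Y_u(\theta)$ and $Y_u(\theta^\circ)$ have the same law, so (3.3) bounds the expectation by $\mathbb EV_s+1/n$. ∎

We next isolate the first-order part of the regret. Given $(H_t,\zeta)$, the coordinates of $\theta$ are independent Gaussians, because the likelihood factorizes over edges. Explicitly,
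$$\theta_e=\mu_e+\sigma_e\rho_eg_e,\qquad\rho_e=\Big(N_{e,t}+\frac{\sigma_e^2}{\varsigma_e^2}\Big)^{-1/2},\qquad\mu_e=\frac{\sigma_e^2\zeta_e+\varsigma_e^2N_{e,t}\hat\theta_{e,t}}{\sigma_e^2+\varsigma_e^2N_{e,t}}.\tag{3.5}$$
Here $g$ is a standard Gaussian vector independent of $(H_t,\zeta)$.

Let $\mathcal D=\{2^j/n:0\le j\le\lceil\log_2n\rceil\}$, so that $|\mathcal D|\le3\Lambda$. For $u\in U$, let $\delta_{e,u}$ be the smallest element of $\mathcal D$ that is at least $\bar x_{e,u}^s$.

**Lemma 7.** *There are $\alpha_e\in[0,1]$, determined by $H_t$, such that*
$$r_t\le\epsilon+C\beta_t+\frac6{|U|}\sum_{u\in U}J_u,\qquad J_u:=\mathbb E\sum_e\frac{\alpha_eg_ey_e}{\sqrt{n\delta_{e,u}}}.$$

*Proof.* Call $e$ *open* if $c_{e,s}<1$. Other edges have $p_e=y_e=0$, so all terms below are restricted to open edges.

Take a replica at round $t$. In (3.4), bound $f(\theta^\circ,\pi_\theta)$ below by $f(\theta^\circ,\pi_\theta^s)$, and apply Lemmas 2(i) and 6. This gives
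$$r_t\le\epsilon+C\beta_t+\mathbb E\sum_ey_e\frac{\theta_e-\theta_e^\circ}{\sigma_e}.$$
Expand both $\theta$ and $\theta^\circ$ by (3.5). The replica's vector $g^\circ$ is centered and independent of $(\theta,H_t)$. Hence the last expectation equals
$$\mathbb E\sum_e\rho_eg_ey_e+\mathbb E\sum_ey_e\frac{\mu_e-\mu_e^\circ}{\sigma_e}.\tag{3.6}$$

An open edge has $18\Lambda\le N_{e,t}$. Also $n\delta_{e,u}\le2(1+n\bar x_{e,u}^s)\le6(1+K|U|\bar x_{e,u}^s)$. So on $\Gamma$, Lemma 5 gives $30N_{e,t}\ge|U|^{-1}\sum_un\delta_{e,u}$. By convexity, on $\Gamma$,
$$\rho_e\le\frac6{|U|}\sum_{u\in U}\frac1{\sqrt{n\delta_{e,u}}},\qquad\frac1{N_{e,t}}\le\frac{30}{|U|}\sum_{u\in U}\frac1{n\delta_{e,u}}.\tag{3.7}$$

If $e$ is open and the first inequality holds, let $\alpha_e$ be the ratio of its left side to its right side. Otherwise let $\alpha_e=0$. The omitted terms occur on events that are determined by $H_t$ and contained in $\Gamma^c$. Thus the first term of (3.6) is at most $6|U|^{-1}\sum_uJ_u+d\Pr\{\Gamma^c\}$.

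For the second term, note that $\zeta_e$ minus the average of the first $j$ observations of $e$ is a centered Gaussian with variance $\varsigma_e^2+\sigma_e^2/j$. By (3.5),
$$W:=\max_{e\text{ open}}\frac{\varsigma_eN_{e,t}|\mu_e-\hat\theta_{e,t}|}{\sigma_e^2}$$
is therefore bounded by a maximum of the kind in (3.3). Its replica $W^\circ$ has the same law.

Since $\mathbb E[p_e\mid H_u]\le\delta_{e,u}$, the second inequality in (3.7) gives $\mathbb E[p_e/N_{e,t}]\le31/n$. The second term of (3.6) is then at most
$$\sum_e\frac{\sigma_e}{\varsigma_e}\mathbb E\Big[\frac{p_e}{N_{e,t}}(W+W^\circ)\Big]\le D\Big(8\sqrt\Lambda\cdot\frac{31}n+\frac6{n^2}\Big)\le C\beta_t.\qquad∎$$

The last lemma compares $J_u$ with the regret of the earlier round $u$. It uses Nelson's inequality [18]. For standard Gaussian measure, $0<\eta<1$ and $q>1$, the operator $P_\eta\psi(x)=\mathbb E\psi(\eta x+\sqrt{1-\eta^2}Z)$ satisfies
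$$\|P_\eta\psi\|_q\le\|\psi\|_{1+\eta^2(q-1)}.$$

**Lemma 8.** *For every $u\in U$, we have $24J_u\le r_u+C\beta_t$.*

*Proof.* Write $\delta_e=\delta_{e,u}$ and $\eta=1/\Lambda$. With fresh standard Gaussian vectors $g'$ and $g''$, define
$$\tilde g_e=\alpha_eg_e+\sqrt{1-\alpha_e^2}\,g_e',\qquad G=\eta\tilde g+\sqrt{1-\eta^2}\,g''.$$
Both $\tilde g$ and $G$ are standard Gaussian and independent of $H_t$. Take a replica at round $u$. Then $G$ is independent of $(\theta^\circ,H_u)$, although it is correlated with $\theta$.

Define
$$\ell(z):=\mathbb E[\ell_\theta(z)\mid H_u,G],\qquad\chi_e:=\mathbb E[p_e\mid H_u,G].$$
By Lemma 2(ii), $\ell\le F$ and $\ell$ is $10\chi$-regular.

We first show that $\chi$ is rarely much larger than $\delta$. Condition on $H_u$. Then $\chi_e=P_\eta\psi_e(G)$, where $\psi_e(\tilde g)=\mathbb E[p_e\mid H_u,\tilde g]$ has values in $[0,1]$ and mean at most $\delta_e$. Nelson's inequality and $\delta_e\ge1/n$ give
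$$\|\chi_e\|_\Lambda\le\|\psi_e\|_{1+1/\Lambda}\le\delta_e^{\Lambda/(\Lambda+1)}\le\delta_en^{1/\Lambda}\le3\delta_e.\tag{3.8}$$
By Markov's inequality, $\chi_e\le27\delta_e$ for all $e$, except with probability $d\,9^{-\Lambda}\le1/n$.

Put $h=24\Lambda/\sqrt n$ and $b=hG/\sqrt\delta$. On the exceptional event, replace $\ell$ by zero. Since $\ell\le1$, this lowers the expectation below by at most $1/n$. Lemma 3, applied to $\theta^\circ$ with $A=270$, yields
$$\mathbb E\ell_\theta(\theta^\circ+\sigma b)=\mathbb E\ell(\theta^\circ+\sigma b)\le\mathbb EF(\theta)+C\beta_t.\tag{3.9}$$
The equality holds because $\theta^\circ$ and $\theta$ are independent given $(H_u,G)$.

By Lemma 2(iii), the left side of (3.9) is at least
$$\mathbb Ef(\theta^\circ,\pi_\theta^s)+\mathbb E\sum_ey_eb_e-11\,\mathbb E\sum_ep_e\frac{(\theta_e^\circ-\theta_e)^2}{\sigma_e^2}-11\,\mathbb E\sum_ep_eb_e^2.$$
We bound these four expectations in order.

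- The first is at least $\mathbb EF(\theta)-r_u-C\beta_t$, by (3.4) and Lemma 6.
- The second equals $24J_u$, since averaging over $g'$ and $g''$ replaces $G_e$ by $\eta\alpha_eg_e$.
- The third is at most $C\beta_t$, by Lemma 6.
- The fourth equals $h^2\sum_e\mathbb E[G_e^2\chi_e/\delta_e]$. By Cauchy–Schwarz and (3.8), this is at most $3\sqrt3\,h^2d\le C\beta_t$.

Comparison with (3.9) proves the claim. ∎

*Proof of Theorem 1.* Under Assumption 1, Lemmas 7 and 8 give
$$r_t\le\epsilon+\frac14\max_{t/2\le u<t}r_u+C_1\beta_t$$
for a universal constant $C_1$. Choose a universal $C\ge2C_1$ so large that $C\beta_t\ge1$ whenever Assumption 1 fails. For $t/2\le u<t$ we have $\beta_u\le2\beta_t$. Induction on $t$ gives
$$r_t\le\epsilon+\frac14\Big(\frac43\epsilon+2C\beta_t\Big)+C_1\beta_t\le\frac43\epsilon+C\beta_t.$$
Summing over rounds and vehicles gives the cumulative bound. ∎

The allowance for planning error lets us include the unbounded additive objective of [1].

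**Corollary 9.** *Suppose that policies are fixed routes, the reward is $-\sum_eI_eX_e$, and the planner is exact. Let $\zeta$ be deterministic and let $|\zeta_e|,\varsigma_e,\sigma_e\le1$. Then $\mathrm{BayesRegret}(T)=O(m^2K+mD)$, up to powers of $\log(2dKT)$.*

*Proof.* Choose $B=C\sqrt{\log(2dKT)}$ so that $\sum_e\mathbb E(|X_e|-B)^+\le1/(KT)$. In the reward, clip each $X_e$ to $[-B,B]$. This changes the value of any route by at most $\sum_e\mathbb E_\theta(|X_e|-B)^+$. So it changes the total regret by at most $2$, and the original planner has error at most $2/(KT)$ for the clipped reward. Rescale the range $2mB$ to $[0,1]$ and apply Theorem 1. ∎

Because the law of $\zeta$ is arbitrary, the rate is also achievable without a prior for $\zeta$. The following statement concerns existence only.

**Corollary 10.** *Fix $K$, $T$ and a compact set $\mathcal Z\subset\mathbb R^d$. There is one algorithm whose expected regret under $\theta=\zeta+\varsigma Z$ is at most $C(Km+D\log^3(2KT))\log(2T)$ for every fixed $\zeta\in\mathcal Z$.*

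*Proof.* The values $f(\cdot,\pi)$ are uniformly Lipschitz, so some piecewise constant planner has error at most $1/(KT)$ everywhere.

The expected regret of any algorithm is a Gaussian smoothing of a function with values in $[0,KT]$. It is therefore Lipschitz in $\zeta$, uniformly over algorithms. At an additive cost of $1$, we may replace $\mathcal Z$ by a finite net.

The regret vectors of randomized algorithms on this net form a convex set. Theorem 1 bounds the infimum of every weighted average of their coordinates. The minimax theorem gives the claim. ∎

## 4 Lower Bounds

Both terms of Theorem 1 are needed, even when the utility is simply the indicator of not being stranded.

**Theorem 11.**

*(a) Let $d$ be even and $0<\varsigma\le\sigma$. There is an instance with $m=1$, $\sigma_e=\sigma$ and independent $\mathcal N(0,\varsigma^2)$ priors on which every algorithm has*
$$\mathrm{BayesRegret}(T)\ge cD\log^2\Big(1+\frac{KT\varsigma^2}{d\sigma^2}\Big).$$

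*(b) For all $m,K,T$, there is an instance with $d=2m$ and $\sigma_e=\varsigma_e=1$ on which every algorithm that shares records only between rounds has*
$$\mathrm{BayesRegret}(T)\ge cK\min\{T,\ m/\log(2K)\}.$$

*Proof.* (a) We integrate a two-point bound over the prior, in the spirit of [12]. Split the edges into $d/2$ parallel pairs. Each trip is assigned a uniformly random pair, enters one of its two edges, and has utility $\mathbf 1\{X_e\le0\}$. Put $n'=2KT/d$.

Fix a pair and condition on all other means. For $|y|\le\varsigma$ and $0<\Delta\le\varsigma$, compare the means $(y,y+\Delta)$ and $(y,y-\Delta)$. Let $S$ be the sum, over these two instances, of the expected number of wrong choices at this pair.

The divergence from the first law of the history to the second is at most $w:=2\Delta^2S/\sigma^2$. The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$ [19, Theorem 14.2]. Applying it to the choice prescribed for this pair on each trip gives $S\ge\frac12n'\exp(-w)$.

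Since $\exp(2w)\ge1+2w\exp(w)$, it follows that
$$S\ge\frac{\sigma^2}{4\Delta^2}\log\Big(1+\frac{n'\Delta^2}{\sigma^2}\Big).$$
Each wrong choice costs at least $c\Delta/\sigma$, and both instances have prior density at least $c/\varsigma^2$. So this pair contributes at least
$$\frac{c\sigma}\varsigma\int_0^\varsigma\log\Big(1+\frac{n'\Delta^2}{\sigma^2}\Big)\frac{\mathrm d\Delta}\Delta\ \ge\ \frac{c\sigma}{4\varsigma}\log^2\Big(1+\frac{n'\varsigma^2}{\sigma^2}\Big).$$
Sum over the pairs and use $D\le2d\sigma/\varsigma$.

(b) Put $m$ parallel pairs in series. Independently in each pair, a uniformly chosen edge is good, with $\zeta_e=-M$, and the other is bad, with $\zeta_e=M$. A vehicle is stranded as soon as it observes $X_e>0$. Its utility is $1$ if it passes all the pairs and $0$ otherwise.

For large $M$ we have $\mathbb EF(\theta)\ge0.9$. Also, with probability at least $0.9$, the entire run agrees with a modified game in which exactly the bad edges strand a vehicle.

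In the modified game, a vehicle must guess $j$ fresh fair bits in order to enter $j+1$ pairs that were unvisited before the round. The probability that some vehicle does so is at most $K2^{-j}$. Hence the expected number of visited pairs grows by at most $\log_2K+3$ per round.

By Markov's inequality, a trip in a round $t\le m/(2\log_2K+6)$ succeeds with probability at most $1/2$. The same holds in round $1$ for every $m$. Each such trip has regret at least $0.3$ in the original game. ∎

## 5 Conclusion

With Gaussian consumption and an independent Gaussian component in the prior, Thompson Sampling learns any bounded navigation objective with polylogarithmic regret. When the prior and noise scales are comparable, the regret is linear in the number of road segments, up to logarithmic factors.

The analysis assumes independent noise with known variances, and Theorem 1 assumes a correct prior. It does not address the cost of planning or posterior sampling, and its constants are too large to predict the regret on a particular city. For one vehicle, the exact worst-case power of $\log T$ lies between two and four and remains open.

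## A Notation

| Notation | Description |
|---|---|
| $d,\ m$ | Number of edges; maximum number entered on a trip |
| $K,\ T$ | Numbers of vehicles and rounds |
| $\theta,\ \zeta,\ \theta^\circ$ | True means; their shared component; a replica |
| $\sigma_e,\ \varsigma_e$ | Standard deviations of the noise and of the independent prior component |
| $D$ | $\sum_e(1+\sigma_e/\varsigma_e)$ |
| $f,\ F,\ \epsilon$ | Value of a policy; optimal value; planning error |
| $n,\ \Lambda$ | $Kt$ and $\log(Kt)$ |
| $c_{e,s},\ \pi_a^s$ | Toll; truncated policy |
| $p_e,\ y_e$ | Entry probability; scaled gradient of the value |
| $\bar x_{e,u}^s,\ \delta_{e,u}$ | Posterior attempt probability; its rounded value |
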